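\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\est}{\widehat{\theta}}

\begin{document}

\begin{center}
{\Large\bf Integrating Fano inequalities\\[2pt] when the prior depends on the radius}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A distance-based Fano inequality bounds the probability that an estimator
errs by more than $t$, using a prior that is normally tuned to $t$. We ask
whether such bounds can be integrated over $t$ to bound the minimax risk. In
$d$-dimensional normed spaces, the integral exceeds the risk by a worst-case
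factor of $\log d+O(1)$. If the mutual information is computed from $N>n$
observations while the estimator sees only $n$, this factor becomes
$(1-d^{-\gamma})/\gamma+O(1)$, where $\gamma=1-n/N$. A single surplus
observation therefore gives a bound free of the dimension. The proof rests on
a Fano inequality with a fractional list size, which also produces one prior
that is hard at many radii at once. For tail bounds of other origin, one
surplus observation is not enough, and the number required in the worst case
is the Helly number of the loss.
\end{abstract}

\section{Introduction}

A typical minimax lower bound concerns a single radius. One chooses a prior,
shows that every estimator errs by more than $t$ with probability at least
$p$, and concludes that the mean-squared error is at least $pt^2$. Duchi and
Wainwright~\cite{DW} gave forms of Fano's inequality designed for this
purpose, and these have since been extended to general priors and other
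measures of information~\cite{BP,CGZ,Esposito,GMS,XR}.

To recall the inequality, consider a family of distributions
$\{P_v\}_{v\in\V}$, a space $\A$ of possible estimates, and a measurable
function $\rho:\A\times\V\to[0,\infty)$. The minimax risk from $n$ i.i.d.\
observations is
\[
  \M_n:=\inf_{\est}\sup_{v\in\V}\E_v\big[\rho(\est(X_1^n),v)^2\big].
\]
As $\rho$ is arbitrary, the square is only a normalization. We speak of a
\emph{normed problem of dimension $d$} when $\A=\R^d$ and
$\rho(a,v)=\|a-\theta_v\|$ for some norm and some parameters
$\theta_v\in\R^d$. Given a prior $\pi$, draw $V\sim\pi$ and then
$X_1,X_2,\ldots$ i.i.d.\ from $P_V$, and set
\[
  I_N(\pi):=I(V;X_1^N)
  \qquad\text{and}\qquad
  \beta_\pi(t):=\sup_{a\in\A}\pi\{v:\rho(a,v)\le t\}.
\]
For a uniform prior, $1/\beta_\pi(t)$ is a ratio of cardinalities or of
volumes.

\begin{lemma}[Distance-based Fano inequality \cite{DW,CGZ}]
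\label{lem:fano}
Every estimator based on $N$ observations satisfies
\begin{equation}
\label{eq:fano}
  \P\big(\rho(\est(X_1^N),V)>t\big)\ \ge\
  f_N(\pi,t):=\left[1-\frac{I_N(\pi)+\log2}{\log(1/\beta_\pi(t))}\right]_+ .
\end{equation}
\end{lemma}

\noindent Bounds of this form are read as zero when the information is
infinite or the denominator is not positive.

Let $F_N(t):=\sup_\pi f_N(\pi,t)$ be the best such bound at radius $t$. It is
non-increasing in both $t$ and $N$. Markov's inequality gives
$\M_n\ge\sup_t t^2F_n(t)$, and the tail formula for an expectation suggests
the stronger conclusion
\begin{equation}
\label{eq:question}
  \M_n\ \overset{?}{\ge}\ \int_0^\infty F_n(t)\,2t\,dt .
\end{equation}
This step occurs in the proofs of Corollaries 5 and 6 of~\cite{DW}, where the
prior used at radius $t$ is uniform on a ball of radius $2t$. Those
corollaries are true, as one sees from the exact Gaussian minimax risks. The
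tail formula does not justify the step, however, because the law of $V$
changes with $t$. The general conversions from minimax tails to risk that we
know of use only one level at a time (see \cite[Proposition 2]{MVS} and
\cite[Theorem 1]{BZOS}).

In this note, we determine how far inequality~\eqref{eq:question} can fail and
what it takes to repair it. The repair is to charge for the information in
$N>n$ observations while bounding the risk from $n$.
Section~\ref{sec:fano} develops Fano inequalities of this kind and obtains a
version of~\eqref{eq:question} with the optimal constant $1-n/N$.
Section~\ref{sec:price} finds the worst-case failure of~\eqref{eq:question}
in each dimension, up to an additive constant. It also shows that log-concave
priors lose only a universal factor, and that general tail bounds behave
worse than Fano's.

Estimators may be randomized. We append an independent uniform variable to
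each observation, which does not change $I_N(\pi)$, and then treat estimators
as functions of the data. When proving a lower bound on $\M_n<\infty$, we fix
$M>\M_n$ and an estimator of worst-case risk at most $M$, and let
$M\downarrow\M_n$ at the end. Throughout,
\[
  N\ge n\qquad\text{and}\qquad\gamma:=1-\frac nN .
\]

\section{Two Fano inequalities with surplus observations}
\label{sec:fano}

Proposition~\ref{prop:list} concerns one prior and one radius.
Proposition~\ref{prop:merge} uses it to merge priors that were chosen for
different radii.

We need two standard tools. The first is a consequence of the
Donsker--Varadhan formula~\cite{PW}: for any measurable $g$ that is bounded
above,
\begin{equation}
\label{eq:dv}
  I_N(\pi)\ \ge\ \E\,g(V,X_1^N)-\log\sup_x\int e^{g(v,x)}\,d\pi(v).
\end{equation}
The second is Finner's inequality~\cite{Finner}. Let $X_1,\ldots,X_N$ be
independent, and let $\phi_S\ge0$ be functions of $X_S=(X_i)_{i\in S}$. If the
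weights $c_S\ge0$ satisfy $\sum_{S\ni i}c_S\le1$ for each $i$, then
\begin{equation}
\label{eq:finner}
  \E\prod_S\phi_S^{\,c_S}\ \le\ \prod_S(\E\,\phi_S)^{c_S}.
\end{equation}

\subsection{A single radius}

Fix a prior $\pi$, a radius $t$, and an estimator $\est$ based on $n$
observations. Write
\[
  \delta(v):=\P_v\big(\rho(\est(X_1^n),v)>t\big).
\]
Lemma~\ref{lem:fano} bounds the mean of $\delta(V)$ in terms of $I_n(\pi)$.
The information in a larger sample bounds its higher moments.

\begin{proposition}
\label{prop:list}
Let $r$ be any real number in $[1,N/n]$, and set
$\varepsilon:=\E[\delta(V)^r]$. For all $b>0$,
\begin{equation}
\label{eq:list}
  (1-\varepsilon)\log(1+b)-\log\big(1+b\,r\beta_\pi(t)\big)\ \le\ I_N(\pi).
\end{equation}
\end{proposition}

\noindent Optimizing over $b$ gives more familiar forms. Let $h_2$ denote the
binary entropy.

\begin{corollary}
\label{cor:list}
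In the same setting,
\begin{equation}
\label{eq:list-entropy}
  (1-\varepsilon)\log\frac1{r\beta_\pi(t)}\ \le\ I_N(\pi)+h_2(\varepsilon).
\end{equation}
In particular,
\begin{equation}
\label{eq:moment}
  \E\big[\delta(V)^{N/n}\big]\ \ge\
  f_{n,N}(\pi,t):=
  \left[1-\frac{I_N(\pi)+\log2}{\log\frac{n}{N\beta_\pi(t)}}\right]_+ .
\end{equation}
\end{corollary}

The case $N=n$ of inequality~\eqref{eq:moment} is Lemma~\ref{lem:fano}, and
the case $r=1$ of inequality~\eqref{eq:list} is the binary-divergence form of
that lemma~\cite{BP,CGZ,GMS}. For integer $r$, one can run $\est$ on $r$
disjoint subsamples and apply the usual Fano inequality for lists
(cf.~\cite{SC}). What is new is that the list size $r$ need not be an integer.
This matters when $N$ is close to $n$. There are then no two disjoint
subsamples, and listing the estimates from all subsamples would cost
$\log\binom Nn$ in place of $\log(N/n)$.

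Inequality~\eqref{eq:moment} also turns a weak converse at sample size $N$
into a strong converse at much smaller sample sizes, since it implies
$\sup_v\delta(v)\ge1-\frac nN\log(1/f_{n,N}(\pi,t))$.

\begin{proof}[Proof of Corollary~\ref{cor:list}]
Put $p=1-\varepsilon$ and $q=r\beta_\pi(t)$. If $p\le q$, then
$p\log(1/q)\le p\log(1/p)\le h_2(p)$. If $p>q$, the supremum over $b$ of the
left side of~\eqref{eq:list} is
\[
  p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ \ge\ p\log\frac1q-h_2(p).
\]
This proves~\eqref{eq:list-entropy}. Taking $r=N/n$ and using $h_2\le\log2$
gives~\eqref{eq:moment}.
\end{proof}

The proof of the proposition uses an exponential moment bound for
$U$-statistics. For integer $r$ this bound is due to
Hoeffding~\cite{Hoeffding}, and the fractional version is of the kind known for
read-$k$ families~\cite{GLSS}. We transfer it to mutual information by writing
the logarithm as a mixture of exponentials.

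\begin{proof}[Proof of Proposition~\ref{prop:list}]
With $S$ ranging over the $n$-element subsets of $\{1,\ldots,N\}$, define
\[
  G(v,x):=\frac{r}{\binom Nn}\sum_S\mathbf 1\{\rho(\est(x_S),v)\le t\}.
\]
For every $x$ we have $\int G(v,x)\,d\pi(v)\le r\beta_\pi(t)$. Hence
inequality~\eqref{eq:dv} with $g=\log(1+bG)$ gives
\begin{equation}
\label{eq:dvG}
  I_N(\pi)\ \ge\ \E\log(1+bG)-\log\big(1+b\,r\beta_\pi(t)\big).
\end{equation}

Now condition on $V=v$ and write $\delta=\delta(v)$. The weights
$c_S=r/\binom Nn$ satisfy $\sum_{S\ni i}c_S=rn/N\le1$. For $\lambda>0$,
inequality~\eqref{eq:finner} therefore yields
\[
  \E_v\,e^{-\lambda G}\ \le\ \big(\delta+(1-\delta)e^{-\lambda}\big)^r
  \ \le\ \delta^r+(1-\delta^r)e^{-\lambda}.
\]
The second step holds because the convex function
$u\mapsto(\delta+(1-\delta)u)^r$ lies below its chord on $[0,1]$. Equivalently,
\[
  \E_v\big[1-e^{-\lambda G}\big]\ \ge\ (1-\delta^r)(1-e^{-\lambda}).
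\]
Integrate this inequality against $\lambda^{-1}e^{-\lambda/b}\,d\lambda$ and
use Frullani's identity
\[
  \log(1+by)=\int_0^\infty(1-e^{-\lambda y})\,
  \frac{e^{-\lambda/b}}{\lambda}\,d\lambda\qquad(y\ge0).
\]
The result is $\E_v\log(1+bG)\ge(1-\delta(v)^r)\log(1+b)$. Averaging over $v$
and substituting into~\eqref{eq:dvG} completes the proof.
\end{proof}

\subsection{Many radii}

The tail formula calls for one prior that is hard at all the radii under
consideration. Surplus observations provide one, whatever the function
$\rho$. Let $F_{n,N}(t):=\sup_\pi f_{n,N}(\pi,t)$.

\begin{proposition}
\label{prop:merge}
Let $N>n$. For any priors $\pi_1,\ldots,\pi_J$ and radii $t_1,\ldots,t_J$,
there is a single prior under which every estimator based on $n$ observations
satisfies
\begin{equation}
\label{eq:merge}
  \P\big(\rho(\est(X_1^n),V)>t_j\big)\ \ge\
  \Big(1-\frac nN\Big)f_{n,N}(\pi_j,t_j)\qquad\text{for all }j.
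\end{equation}
Consequently,
\begin{equation}
\label{eq:integrated}
  \M_n\ \ge\ \Big(1-\frac nN\Big)\int_0^\infty F_{n,N}(t)\,2t\,dt .
\end{equation}
For every pair $N>n$, the constant $1-n/N$ is the best possible in both
statements.
\end{proposition}

\begin{proof}
Write $r=N/n$ and $f_j=f_{n,N}(\pi_j,t_j)$. We may discard any index with
$f_j=0$. We may also discard, one at a time, any index for which another
remaining index has both a radius and a bound at least as large. Thus assume
that
\[
  t_1<\cdots<t_J\qquad\text{and}\qquad f_1>\cdots>f_J>f_{J+1}:=0.
\]

We first reweight each prior. As the estimator varies, the error functions
$\delta$ at radius $t_j$ form a convex subset of $L^r(\pi_j)$, because
randomization is allowed. By Corollary~\ref{cor:list}, this set misses the
open ball of radius $f_j^{1/r}=f_j^{1-\gamma}$ about the origin. The
Hahn--Banach theorem gives a function $w_j$, of norm one in the dual space,
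such that
\[
  \int w_j\,\delta\,d\pi_j\ \ge\ f_j^{1-\gamma}\qquad\text{for every estimator.}
\]
The inequality persists with $|w_j|$ in place of $w_j$, and
$0<\int|w_j|\,d\pi_j\le1$. Hence, under the prior $\pi_j'$ proportional to
$|w_j|\,d\pi_j$, every estimator errs by more than $t_j$ with probability at
least $f_j^{1-\gamma}$.

Now mix the priors $\pi_j'$ with weights proportional to
$\omega_j:=f_j^\gamma-f_{j+1}^\gamma$. These numbers sum to
$f_1^\gamma\le1$, and concavity gives
$\omega_j\ge\gamma f_j^{\gamma-1}(f_j-f_{j+1})$. Under the mixture,
\[
  \P\big(\rho(\est,V)>t_j\big)\ \ge\ \sum_{i\ge j}\omega_if_i^{1-\gamma}
  \ \ge\ \gamma\sum_{i\ge j}(f_i-f_{i+1})\ =\ \gamma f_j ,
\]
which is~\eqref{eq:merge}.

For any partition $0=t_0<t_1<\cdots<t_J$, the tail formula can now be applied
under one prior. Optimizing over the $\pi_j$, it gives
$\M_n\ge\gamma\sum_j(t_j^2-t_{j-1}^2)F_{n,N}(t_j)$. Since $F_{n,N}$ is
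non-increasing, the supremum over partitions yields~\eqref{eq:integrated}.
Optimality is shown by an example in Section~\ref{sec:arbitrary}.
\end{proof}

\section{Consequences for integrated minimax bounds}
\label{sec:price}

We return to the unmodified bound~\eqref{eq:fano} and ask by how much its
integral can exceed the minimax risk. We then ask the same question for a
smaller class of priors and for a larger class of tail bounds.

\subsection{Arbitrary priors}
\label{sec:arbitrary}

The answer is expressed through the function
\[
  \Lambda_\gamma(d):=\int_{1/d}^1y^{\gamma-1}\,dy=
  \begin{cases}
    \log d&\text{if }N=n,\\[2pt]
    (1-d^{-\gamma})/\gamma&\text{if }N>n.
  \end{cases}
\]

\begin{proposition}
\label{prop:price}
For all $d\ge1$ and $N\ge n\ge1$,
\begin{equation}
\label{eq:price}
  \Lambda_\gamma(d)\ \le\
  \sup\ \frac1{\M_n}\int_0^\infty F_N(t)\,2t\,dt
  \ \le\ \Lambda_\gamma(d)+11,
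\end{equation}
where the supremum is over normed problems of dimension $d$ with
$0<\M_n<\infty$. If $N>n$, the same bounds hold for the supremum over all
problems, with $N/(N-n)$ in place of $\Lambda_\gamma(d)$.
\end{proposition}

Thus inequality~\eqref{eq:question} fails by a factor $\log d+O(1)$ in the
worst case. With one surplus observation, the factor is at most $n+12$ for
every loss. With $N=2n$, it is at most $13$.

\begin{proof}
For the upper bound, fix $\pi$ and $t>0$, and write
$H=\log(1/\beta_\pi(t))$ and $u=t^2/M$. We establish two estimates on
$F_N(t)$.

The first holds for any $\rho$. Let $r=\min\{N/n,4/3\}$ and suppose that
$u\ge8$. By Markov's inequality, $\delta(v)\le1/u$ for all $v$, so
$\varepsilon\le u^{-r}\le1/8$. Since $h_2(1/8)+\log(4/3)<\log2$,
inequality~\eqref{eq:list-entropy} gives
$(1-\varepsilon)H\le I_N(\pi)+\log2$. Hence $f_N(\pi,t)\le\varepsilon$, and
\begin{equation}
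\label{eq:decay}
  F_N(t)\le u^{-r}\qquad\text{for }u\ge8.
\end{equation}

The second uses the dimension, in the manner of the Shannon lower bound for
rate distortion~\cite{PW}. Apply~\eqref{eq:dv} with
$g=-3d\,(\rho/t)^2\,\mathbf 1\{\rho>t\}$, where $\rho=\rho(\est(x),v)$. For
$j\ge1$, a ball of radius $(j+1)t$ can be covered by $(2j+3)^d\le5^{jd}$ balls
of radius $t$. Summing over the shells $jt<\rho\le(j+1)t$ and using
$5e^{-3}<1/4$, we get
\[
  \int e^{g(v,x)}\,d\pi(v)\ \le\
  \beta_\pi(t)\Big(1+\sum_{j\ge1}(5e^{-3})^{jd}\Big)\ \le\ \frac43\,\beta_\pi(t).
\]
It follows that $I_N(\pi)\ge H-\log(4/3)-3d/u$. Because
$\log(4/3)+3/8<\log2$,
\begin{equation}
\label{eq:cutoff}
  F_N(t)=0\qquad\text{for }u\ge8d.
\end{equation}

Together with $F_N\le1$, estimates~\eqref{eq:decay} and~\eqref{eq:cutoff} give
\[
  \frac1M\int_0^\infty F_N(t)\,2t\,dt\ \le\ 8+\int_8^{8d}u^{-r}\,du
  \ \le\ 8+\int_{1/d}^1y^{r-2}\,dy .
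\]
If $r=4/3$, the last integral is at most $3$. If $r=N/n$, it is at most
$\Lambda_\gamma(d)$, since $r-1\ge\gamma$. For a general $\rho$, we
omit~\eqref{eq:cutoff} and put $d=\infty$ in this computation.

For the lower bound, we use an erasure model with the $\ell_\infty$-norm. Let
$v=(R,s)$, where $R>1$ is rational and $s\in\{-1,1\}^d$, and set
$\theta_v=Rs$. Each observation displays $R$. It also displays $s$, except that
$s$ is erased with probability $R^{-2/n}$. The estimator that returns
$\theta_v$ if $s$ is ever displayed, and $0$ otherwise, has risk
$R^{-2}\cdot R^2=1$. Hence $\M_n\le1$.

Let $\pi_R$ fix $R$ and make $s$ uniform. A ball of radius $t<R$ contains at
most one of the points $Rs$, so
\begin{equation}
\label{eq:erasure}
  \beta_{\pi_R}(t)=2^{-d}\qquad\text{and}\qquad
  I_N(\pi_R)=\big(1-R^{-2N/n}\big)\,d\log2 .
\end{equation}
Thus $f_N(\pi_R,t)=[R^{-2N/n}-1/d]_+$. Letting $R\downarrow\max\{t,1\}$ and
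integrating, we obtain
\[
  \int_0^\infty F_N(t)\,2t\,dt\ \ge\
  \int_0^\infty\Big[\min\{1,u^{-N/n}\}-\frac1d\Big]_+du
  \ =\ \int_{1/d}^1y^{-n/N}\,dy\ =\ \Lambda_\gamma(d).
\]
Letting $d\to\infty$ gives the lower bound for general problems.
\end{proof}

The same example completes the proof of Proposition~\ref{prop:merge}.
By~\eqref{eq:erasure}, we have
$\liminf_{d\to\infty}F_{n,N}(t)\ge\min\{1,t^{-2N/n}\}$. Fatou's lemma shows
that the integral in~\eqref{eq:integrated} has limit inferior at least
$1/\gamma$, while $\M_n\le1$. Hence the constant in~\eqref{eq:integrated}
cannot be increased, and neither can the constant in~\eqref{eq:merge}.

The failure of~\eqref{eq:question} is not special to the $\ell_\infty$-norm.
For the Euclidean norm, fix $\eta\in(0,1/2)$ and let $s$ range over
$K=\lfloor e^{\eta^2d/4}\rfloor$ unit vectors with pairwise inner products at
most $\eta$. Normalized random sign vectors have this property with positive
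probability. Any $k$ of these vectors have mean squared distance at least
$1-\eta-1/k$ from every point, so a ball of radius $\sqrt{1-2\eta}$ contains at
most $1/\eta$ of them. For large $d$ and $t\le R\sqrt{1-2\eta}$, this gives
\[
  f_n(\pi_R,t)\ \ge\ R^{-2}-\frac{\log(2/\eta)}{\log K}.
\]
The integral is then at least $(1-2\eta)(\log d-O_\eta(1))$, and again
$\M_n\le1$. The worst-case factor for ordinary mean-squared error is therefore
$(1+o(1))\log d$.

\subsection{Log-concave priors}

The priors in these counterexamples are discrete, whereas the priors
integrated in~\cite{DW} are uniform on balls. This difference matters. Recall
that a probability measure $\mu$ on $\R^d$ is \emph{log-concave} if
$\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for all
compact sets $A,B$ and all $\lambda\in(0,1)$. Examples include Gaussian
measures and uniform measures on convex bodies. Let $F_n^{\rm lc}(t)$ be the
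supremum of $f_n(\pi,t)$ over priors under which $\theta_V$ is log-concave.

\begin{proposition}
\label{prop:lc}
In every normed problem,
\[
  \M_n\ \ge\ \frac1{1+\log4}\int_0^\infty F_n^{\rm lc}(t)\,2t\,dt .
\]
\end{proposition}

In particular, the integration step in~\cite{DW} is valid up to a factor less
than $2.4$, in any statistical model and without surplus observations.

\begin{proof}
Fix such a prior and write $\beta=\beta_\pi$. A Minkowski combination of two
balls is the ball with the correspondingly combined center and radius. Hence
$\pi\{v:\|a-\theta_v\|\le s\}$ is jointly log-concave in $(a,s)$, and its
supremum $\beta(s)$ over $a$ is log-concave in $s$. Moreover, $\beta$ is
positive on $(0,\infty)$ and increases to one. For any $t>0$ with
$\beta(t)<1$, a supporting line of $\log\beta$ therefore gives some $\kappa>0$
with
\[
  \beta(s)\le\beta(t)\,e^{\kappa(s-t)}\qquad\text{for all }s>0.
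\]
For every $a\in\R^d$, it follows that
\[
  \int e^{-2\kappa\rho(a,v)}\,d\pi(v)\ \le\
  \int_0^\infty2\kappa e^{-2\kappa s}\beta(s)\,ds\ \le\ 2\beta(t)e^{-\kappa t}.
\]
Applying~\eqref{eq:dv} with $g=-2\kappa\rho(\est(x),v)$ and using
$\E\,\rho(\est,V)\le\sqrt M$, we find
\[
  I_n(\pi)+\log2\ \ge\ \log\frac1{\beta(t)}+\kappa\big(t-2\sqrt M\big).
\]
Thus $F_n^{\rm lc}(t)=0$ whenever $t^2\ge4M$. For smaller $t$,
Lemma~\ref{lem:fano} and Markov's inequality give
$F_n^{\rm lc}(t)\le\min\{1,M/t^2\}$. The integral is therefore at most
$M(1+\log4)$.
\end{proof}

\subsection{Other tail bounds}

One might expect Proposition~\ref{prop:price} to hold for any valid lower
bound on the tail, such as one obtained from Le Cam's two-point method. It
does not. To cover all bounds based on finitely many hypotheses, define
\[
  B_N(t):=\sup_\pi\ \inf_{\est}\ \P\big(\rho(\est(X_1^N),V)>t\big),
\]
where the supremum is over finitely supported priors.

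We say that $\rho$ has \emph{Helly number at most $h$} if the following holds
for every $t$: a finite subset of $\V$ lies in some ball
$\{v:\rho(a,v)\le t\}$ whenever each of its subsets of size at most $h$ does.
By Helly's theorem, normed problems of dimension $d$ have Helly number at most
$d+1$. Another example is the estimation of a real parameter with $h-1$
guesses:
\begin{equation}
\label{eq:guesses}
  \A=\R^{h-1},\qquad\rho(a,v)=\min_{i}|a_i-\theta_v| .
\end{equation}
Here the Helly number is at most $h$. Indeed, if greedy covering by intervals
of length $2t$ needs more than $h-1$ intervals, it finds $h$ points that are
pairwise more than $2t$ apart.

\begin{proposition}
\label{prop:helly}
For each $h\ge2$, there are constants $c_h,C_h>0$ with the following
properties.
\begin{enumerate}
\item[(a)] If $\rho$ has Helly number at most $h$ and $N\ge n+h$, then
\[
  \int_0^\infty B_N(t)\,2t\,dt\ \le\
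  C_h\,\frac{\log(e/\gamma)}{\gamma}\,\M_n .
\]
If $\rho(a,v)$ is the distance from $a$ to $\theta_v$ in any metric space, the
bound holds for all $N\ge n+2$, with constant $4C_2$.
\item[(b)] For every $n$, there is a problem of the form~\eqref{eq:guesses}
with $\M_n\le4$ in which the integral is infinite for all $N<n+h$, and is at
least $c_h\gamma^{-1}\log(e/\gamma)$ for all $N\ge n+h$.
\end{enumerate}
\end{proposition}

\noindent The proof is given in Appendix~\ref{app:helly}.

The case $h=2$ of part (b) is the estimation of one real number under squared
error. In that setting, Fano bounds can be integrated up to a constant factor
with no surplus at all, by Proposition~\ref{prop:price}. General tail bounds
can have an infinite integral even with one surplus observation. Two surplus
observations make the integral finite, with a worst-case factor of order
$n\log(en)$.

The closest earlier argument is the median trick, which relates minimax tails
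at sample sizes $n$ and $3n$~\cite[Proposition 9]{MVS}. It yields the metric
case of part (a) when $N\ge3n$. Aggregation over overlapping subsamples has
been used to improve tails in~\cite{Minsker,QYLY}, with an emphasis on
subsamples much smaller than the sample. The rule we use omits only $h$ blocks
of observations at a time.

\section{Conclusion}

Fano bounds proved under different priors can be integrated, at a worst-case
price of $\Lambda_\gamma(d)+O(1)$. After a small change to the volume ratio,
the dimension-free price is exactly $N/(N-n)$. We do not claim that the
additive constant in Proposition~\ref{prop:price} or the factor in
Proposition~\ref{prop:lc} is optimal. Our use of surplus observations relies on
i.i.d.\ sampling, and we do not know what replaces it when the observations
are collected adaptively.

\appendix

\section{Proof of Proposition~\ref{prop:helly}}
\label{app:helly}

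\paragraph{Part (a).}
Let $k=N-n\ge h$, and set
\[
  b=\Big\lfloor\frac{k+1}{h+1}\Big\rfloor\ge1,\qquad
  n'=\Big\lceil\frac nb\Big\rceil,\qquad N'=n'+h .
\]
Then $N'b\le n+(h+1)b-1\le N$, so the sample contains $N'$ disjoint blocks of
size $b$. Any $n'$ blocks contain at least $n$ observations, and we evaluate
$\est$ on the first $n$ of them. Since $b\ge k/(2(h+1))$, we also have
\begin{equation}
\label{eq:blocks}
  N'\ \le\ 2(h+1)\frac nk+h+1\ \le\ \frac{2(h+1)}{\gamma}.
\end{equation}

Fix $t>0$ and a finitely supported prior, and let $u=t^2/M$. Call a set of
$n'$ blocks \emph{good for $v$} if the estimate $a$ computed from it satisfies
$\rho(a,v)\le t$. We \emph{accept} a point $v$ in the support if there is a
block $i(v)$ such that every set of $n'$ blocks avoiding $i(v)$ is good for
$v$.

Given at most $h$ accepted points, deleting their blocks $i(v)$ leaves at
least $n'$ blocks. An estimate computed from the remaining blocks is within
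$t$ of all these points. By the Helly property, some $a\in\A$ is within $t$ of
every accepted point, and we output such an $a$. There are finitely many
possible accepted sets, so this defines a measurable estimator. It errs by
more than $t$ only if the true $v$ is rejected.

Let $m=N'-1$ and $K=\binom m{n'}=\binom m{h-1}$. Let $E_i$ be the event that
some set of $n'$ blocks avoiding block $i$ is not good for the true $v$.
Markov's inequality and a union bound give $\P_v(E_i)\le K/u$. The event $E_i$
does not depend on block $i$, so inequality~\eqref{eq:finner} with weights
$1/m$ yields
\[
  \P_v(v\text{ is rejected})=\P_v\Big(\bigcap_{i=1}^{N'}E_i\Big)
  \ \le\ (K/u)^{1+1/m}.
\]
The original estimator also remains available, so
\begin{equation}
\label{eq:Bbound}
  B_N(t)\ \le\ \min\big\{1,\ 1/u,\ (K/u)^{1+1/m}\big\}.
\end{equation}
Splitting the integral at $u=1$ and $u=K^{m+1}$, we obtain
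\[
  \frac1M\int_0^\infty B_N(t)\,2t\,dt\ \le\ 1+(m+1)\log K+m
  \ \le\ N'\big(1+(h-1)\log N'\big).
\]
The claim follows from~\eqref{eq:blocks}.

In a metric space, use the same construction with $h=2$, and output
$\theta_v$ for any accepted $v$. Any two accepted parameters are within $t$ of
a common point, and hence within $2t$ of each other. Thus the right side
of~\eqref{eq:Bbound} bounds $B_N(2t)$, which multiplies the integral by four.

\paragraph{Part (b).}
Put $\ell=h-1$ and $n_0=n+\ell$. The hypotheses are pairs $v=(j,i)$, with a
level $j\in\{0,1,2,\ldots\}$ and a label $i\in\{1,\ldots,h\}$, and
$\theta_v=2i\,e^{j/2}$. Each observation displays $j$ and a letter in
$\{1,\ldots,h\}$. At level $0$, the letter is always $h$. At level $j\ge1$, it
is distributed as follows.
\begin{itemize}
\item If $i\le\ell$, the letter $i$ has probability $e^{-j}/n_0$ and every
other letter in $\{1,\ldots,\ell\}$ has probability $1/n_0$. The letter $h$
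has the remaining probability, which is at least $n/n_0$.
\item If $i=h$, the letter $h$ has probability $e^{-j/n}$ and every other
letter has probability $(1-e^{-j/n})/\ell$.
\end{itemize}
Given $n$ observations, guess all the parameters of level $j$ except the one
labeled by the smallest letter observed. The true parameter is omitted with
probability at most $e^{-j}$, in which case the squared error is $4e^j$. Hence
$\M_n\le4$.

Now let $n_0\le N\le2n_0$ and $j\ge1$. Let $E$ be the event that each of the
letters $1,\ldots,\ell$ occurs exactly once among $N$ observations. The number
of sequences in $E$ is
\[
  N(N-1)\cdots(N-\ell+1)\ \ge\ (n+1)^\ell\ \ge\ (n_0/\ell)^\ell .
\]
In what follows, $c_h>0$ may change from line to line. For $i\le\ell$, the
bound $(n_0/n)^{n_0}\le(eh)^\ell$ gives
\[
  \P_{(j,i)}(E)\ \ge\ \ell^{-\ell}e^{-j}(n/n_0)^{2n_0}\ \ge\ c_he^{-j}.
\]
For $i=h$, the bound $1-e^{-y}\ge\frac12\min\{y,1\}$ gives
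\[
  \P_{(j,h)}(E)\ \ge\
  \Big(\frac{n_0(1-e^{-j/n})}{\ell^2}\Big)^{\ell}e^{-j(N-\ell)/n}
  \ \ge\ c_h\,e^{-j}\min\{j,n\}\,e^{-j(N-n_0)/n}.
\]

If $t<e^{j/2}$, any $\ell$ guesses miss at least one parameter of level $j$ by
more than $t$. Under each hypothesis, the sequences in $E$ are equally likely.
The uniform prior on level $j$ therefore shows that
$B_N(t)\ge h^{-1}\min_i\P_{(j,i)}(E)$. Using level $j$ on the range
$e^{j-1}\le t^2<e^j$, we conclude that
\begin{equation}
\label{eq:series}
  \int_0^\infty B_N(t)\,2t\,dt\ \ge\
  c_h\sum_{j\ge1}\min\Big\{1,\ \min\{j,n\}\,e^{-j(N-n_0)/n}\Big\}.
\end{equation}

For $N=n_0=n+h-1$, this series diverges. Since $B_N$ is non-increasing in $N$,
the integral is infinite for all $N<n+h$.

For $n+h\le N\le2n$, let $x=n/(N-n)$, so that $1\le x\le n$ and
$1/\gamma=1+x$. Note that $e^{-j(N-n_0)/n}\ge e^{-j/x}$. The terms
of~\eqref{eq:series} with $j\le x$ are thus at least $1/e$. So are the terms
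with $x<j\le x\log(ex)$, because $\min\{j,n\}\ge x$ and $e^{-j/x}\ge1/(ex)$ in
that range. The sum is at least $\lfloor x\log(ex)\rfloor/e$, which is at least
a universal constant times $\gamma^{-1}\log(e/\gamma)$.

Finally, for $N>2n$, the quantity $\gamma^{-1}\log(e/\gamma)$ is bounded, while
level $0$ gives $B_N(t)\ge1/h$ for all $t<1$. This completes the proof.
\qed

\end{document}
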